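# Optimal estimation of a jump surface in random design regression with an arbitrary design distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function of several variables jumps along the graph of a Hölder smooth function, and this graph is to be recovered from an independent and identically distributed sample. Nothing is assumed about the design distribution. We construct one estimate whose risk is within a constant factor of the local minimax risk of an oracle that knows the design distribution and the laws of the response. The result holds for every design, surface, sample size, noise level and $L_q$ norm, and no logarithmic factor is lost. The upper and lower bounds are given by the same explicit functional of the design. It follows that the classical rate in the supremum norm is attainable if and only if the design dominates a multiple of Lebesgue measure near the surface. Unknown smoothness costs a factor $\log n$ in the sample size, and for some designs this cost is unavoidable.

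*AMS classification:* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases:* Jump surface, edge estimation, distribution-free regression, local minimax risk, adaptation.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$, where $Y$ is real and integrable and $X=(U,V)$ takes values in $[0,1]^d\times\mathbb R$, $d\ge1$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. We suppose that $m$ jumps along the graph of a continuous function $f:[0,1]^d\to\mathbb R$. The two *sides* of the graph are $\{v>f(u)\}$ and $\{v<f(u)\}$. For some $\Delta>0$, some $0<\rho\le1$ and all $x,x'$ with $\|x-x'\|\le\rho$, we assume

$$
|m(x)-m(x')|\ \begin{cases}\le\Delta/8&\text{if $x,x'$ lie on the same side,}\\ \ge\Delta&\text{if $x,x'$ lie on opposite sides.}\end{cases}\tag{1}
$$

Such $\Delta$ and $\rho$ exist whenever $m$ is uniformly continuous on each side and its jump vanishes nowhere. For some $1<s\le2$ and $\sigma\ge0$, the noise satisfies

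$$
\mathbf E\{|Y-m(X)|^s\,|\,X\}\le\sigma^s\quad a.s.\tag{2}
$$

The task is to estimate $f$ from the first $n$ observations. The risk of an estimate $f_n$ is

$$
\mathcal E_q(f_n,f)=\big(\mathbf E\|f_n-f\|_q^q\big)^{1/q}\quad(1\le q<\infty),\qquad \mathcal E_\infty(f_n,f)=\mathbf E\|f_n-f\|_\infty,
$$

where the norms refer to Lebesgue measure. For $q=1$ this is the expected volume between the two surfaces.

For a univariate design the surface is a point, and rates of convergence are known for regular designs (cf., e.g., Gijbels, Hall and Kneip (1999)). Kohler and Krzyżak (2013) showed that consistency needs no density, only that the support of the design be a compact interval. They compare averages over two adjacent windows, which they enlarge until both hold enough data. Their result raises the question of how accurately a jump can be located under a given, arbitrary design, and whether this accuracy can be reached without knowing the design. In several variables the question cannot be reduced to the uniform design by a quantile transform, which would destroy the smoothness of the surface.

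The graph model is the boundary fragment model of Korostelev and Tsybakov (1993). For the uniform design and smoothness $\gamma$ they found the minimax rates $n^{-\gamma/(\gamma+d)}$ in $L_1$ and $(\log n/n)^{\gamma/(\gamma+d)}$ in the supremum norm. Other shapes, adaptation and algorithms are studied in, e.g., Müller and Song (1994), Mammen and Tsybakov (1995), Donoho (1999), Li and Ghosal (2017), Henneuse (2024) and Kim and Ohn (2026). To our knowledge, optimal rates for the position of the surface are known only for regular sampling schemes, such as grids and designs comparable to the uniform distribution. For regression functions without jumps, design-dependent optimal rates were obtained by Gaïffas (2005) for degenerate densities and by Schmidt-Hieber and Zamolodtchikov (2024) under a doubling condition.

We answer the question for all designs. The measure $\mu$ may have atoms, singular parts and holes, and it may change with $n$. The attainable accuracy is governed by the masses of thin slabs parallel to the surface. A single estimate reaches it for all $q$ and has no bandwidth to be selected. The noise enters only through the effective sample size $\kappa n$, where

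$$
\kappa=\min\{1,(\Delta/\sigma)^{s/(s-1)}\}\qquad(\kappa=1\text{ if }\sigma=0).
$$

Up to a constant factor in the risk, $n$ noisy observations from an unknown design are thus as good as $\kappa n$ noiseless observations from a known design. We treat $\Delta,\rho,s,\sigma$ as known parameters of the class.

From Kohler and Krzyżak (2013) we take the comparison of two windows and the use of their occupation numbers. Refinement over shrinking local nets goes back to Le Cam (1973); see also Neykov (2023). The median of means is due to Nemirovsky and Yudin (1983). The adaptive step is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). The main new ingredients are a score whose reliability depends only on the design next to the true surface, and a selection lemma that lets Assouad's method work at all scales at once.

### 1.1 Notation

We write $\|\cdot\|$ for the maximum norm, $|Q|$ for the volume of $Q$, and $\|g\|_Q=\sup_Q|g|$. The partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$ is $\mathcal Q_j$. Its members have *level* $j$, and $Q_j(u)$ is the one containing $u$.

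Let $\gamma=\gamma_0+\alpha$ with $\gamma_0\in\mathbb N_0$ and $0<\alpha\le1$. The Hölder norm $\|g\|_{(\gamma)}$ is the maximum of the supremum norms of the partial derivatives of orders $0,\dots,\gamma_0$ and the $\alpha$-Hölder constants of those of order $\gamma_0$. Put $\Sigma(L)=\{g:[0,1]^d\to\mathbb R:\|g\|_{(\gamma)}\le L\}$.

We fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/4,1/4]^d$ and has support in $(-1/2,1/2)^d$. Set $\Lambda=\|\psi\|_{(\gamma)}\ge1$.

We also fix $r\in\mathbb N_0$, $0<\gamma\le r+1$, $L\ge1$ and $\eta>0$. Unless stated otherwise, the positive constants $c,c_1,c_2,\dots$ depend only on $d,r,\gamma,L,\eta,\rho,s,q$. They do not depend on $n,\mu,f,\Delta,\sigma$. The value of $c$ may change from line to line.

### 1.2 Outline

Section 2 introduces the estimates. Section 3 states the results and works out examples. Section 4 contains the proofs.

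## 2 Definition of the estimates

Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $r$, and let $D$ be its dimension. For $Q\in\mathcal Q_j$, let $\mathcal R(Q)$ consist of the cubes of level $j+l_0$ inside $Q$. We choose $l_0=l_0(d,r)$ so that

$$
\text{for every $P\in\Pi$ there is $R\in\mathcal R(Q)$ with }|P|\ge\|P\|_Q/2\text{ on }R.\tag{3}
$$

This is possible because, on the unit cube, the Lipschitz constant of $P$ is bounded by a multiple of its supremum norm.

For $\epsilon>0$, fix a maximal subset $\mathcal N(Q,\epsilon)$ of $\Pi$ whose elements have $\|\cdot\|_Q$-distances greater than $\epsilon/2$. Every polynomial is within $\epsilon/2$ of this net, and a ball of radius $K\epsilon$ contains at most $(4K+1)^D$ of its elements. Ties below are broken by fixed enumerations.

Set $B=\lceil2048^{1/(s-1)}/\kappa\rceil$. If a set $W$ contains $N(W)$ design points, arrange their indices in increasing order and form $k(W)=\lfloor N(W)/B\rfloor$ consecutive blocks of length $B$. If $k(W)\ge1$, let $\hat m(W)$ be the median of the block means of the $Y_i$.

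The *windows* of a triple $(Q,P,\epsilon)$ are

$$
W^\pm_R=\{(u,v):u\in R,\ \epsilon<\pm(v-P(u))<9\epsilon\},\qquad R\in\mathcal R(Q).
$$

The triple *passes* if the following hold for every $R\in\mathcal R(Q)$:

- the set $W_R^+\cup W_R^-$ has diameter at most $\rho$;
- both windows contain a block;
- $|\hat m(W_R^+)-\hat m(W_R^-)|\ge\Delta/2$.

Its *score* is

$$
T(Q,P,\epsilon)=\begin{cases}\min_{R,\pm}k(W_R^\pm)&\text{if the triple passes,}\\0&\text{otherwise.}\end{cases}
$$

The score ignores the data within $\epsilon$ of the graph of $P$. An arbitrary design may put most of its mass there, on the wrong side of $P$.

**Known smoothness.** Put $\epsilon_j=4d^rL2^{-j\gamma}$, and let $j_0$ be the smallest $j\ge1$ with

$$
dL2^{-j\min\{\gamma,1\}}+20\epsilon_j\le\rho\quad\text{and}\quad8\Lambda\epsilon_j\le\eta.\tag{4}
$$

For $j=j_0,j_0+1,\dots$ and $Q\in\mathcal Q_j$, let $\hat P_Q$ maximize $T(Q,P,\epsilon_j)$ over those $P\in\mathcal N(Q,\epsilon_j)$ that satisfy

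$$
\|P\|_Q\le L+\epsilon_{j_0}\quad\text{if }j=j_0,\qquad\|P-\hat P_{Q'}\|_Q\le20\epsilon_{j-1}\quad\text{if }j>j_0.\tag{5}
$$

Here $Q'\in\mathcal Q_{j-1}$ is the cube containing $Q$. These sets of candidates are finite and nonempty. Define

$$
\hat f_n(u)=\lim_{j\to\infty}\hat P_{Q_j(u)}(u).
$$

By (5), the convergence is uniform and geometrically fast.

**Unknown smoothness.** Let $n\ge2$ and $J=\lfloor\log_2n\rfloor$. Consider all triples in which $Q$ has level at most $J$, $\epsilon\in[n^{-r-1},1]$ is a power of $2$, and $P\in\mathcal N(Q,\epsilon)$ satisfies $\|P\|_Q\le2$. Let $\mathcal W_n$ be the collection of their windows. It has at most $n^c$ members, so

$$
k_n:=\lceil8\log(n^{r+2}\cdot\#\mathcal W_n)\rceil\le c\log n.
$$

For each $Q$, choose among the triples with score at least $k_n$ one with the smallest $\epsilon$, and set $I_Q(u)=[P(u)-18\epsilon,P(u)+18\epsilon]$. If there is no such triple, set $I_Q(u)=\mathbb R$. Project the number $0$ successively onto the intervals

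$$
I_{Q_0(u)}(u),\ I_{Q_1(u)}(u),\ \dots,\ I_{Q_J(u)}(u),\ [-1,1],
$$

and call the result $\tilde f_n(u)$. This estimate does not depend on $\gamma$, $L$ or $\eta$.

## 3 Main results

For $j\ge j_0$ and $Q\in\mathcal Q_j$, let

$$
a_Q=\min_{R\in\mathcal R(Q),\,\pm}\mu\big\{(u,v):u\in R,\ 2\epsilon_j<\pm(v-f(u))<4\epsilon_j\big\}
$$

be the mass of the lightest slab beside the surface. For $t\ge0$ define

$$
\Psi_q(\mu,f,t)=\Big(\int_{[0,1]^d}\sup_{j\ge j_0}\epsilon_j^q\,e^{-t\,a_{Q_j(u)}}\,du\Big)^{1/q}\qquad(1\le q<\infty),
$$

$$
\Psi_\infty(\mu,f,t)=\sup_{j\ge j_0}\ \epsilon_j\min\Big\{1,\sum_{Q\in\mathcal Q_j}e^{-t\,a_Q}\Big\}.
$$

We compare our estimates with the following oracle. Let $\nu=(\nu^+,\nu^-)$ be a pair of distributions on $\mathbb R$, with affinity $H(\nu)=\int\sqrt{d\nu^+d\nu^-}$. Under the surface $g$, let $X$ have distribution $\mu$, and let $Y$ have conditional distribution $\nu^+$ if $V>g(U)$ and $\nu^-$ otherwise. The local minimax risk of the oracle is

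$$
\mathcal M_q(\mu,f,n,\nu)=\inf_{f_n}\ \sup_{g\in f+\Sigma(\eta)}\mathcal E_q(f_n,g).
$$

The estimates in the infimum may depend on $\mu$, $\nu$, $q$ and the centre $f$. The radius $\eta$ is fixed but may be arbitrarily small.

**Theorem 1** *Let $\mu$ be any probability measure on $[0,1]^d\times\mathbb R$. Let $f\in\Sigma(L)$ and $1\le q\le\infty$, and let $n$ be arbitrary.*

**a)** *If (1) and (2) hold, then*

$$
\mathcal E_q(\hat f_n,f)\le c_2\,\Psi_q(\mu,f,c_1\kappa n).
$$

**b)** *For every $\lambda>0$ there is a constant $c_3(\lambda)>0$ such that, for all $\nu$,*

$$
\mathcal M_q(\mu,f,n,\nu)\ge c_3(\lambda)\,\Psi_q\big(\mu,f,\lambda(1-H(\nu)^2)n\big).
$$

**c)** *If (1) and (2) hold, then*

$$
\mathcal E_q(\hat f_n,f)\le c_4\,\mathcal M_q(\mu,f,n',\nu)
$$

*in each of the following cases:*

1. *$n'=n$ and $\nu^\pm=(1-\kappa)\delta_0+\kappa\delta_{\pm\Delta/(2\kappa)}$;*
2. *$n'=n$, $s=2$ and $\nu^\pm=N(\pm\Delta/2,\sigma^2)$;*
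3. *$n'=\lfloor\kappa n\rfloor$ and $\nu^\pm=\delta_{\pm\Delta/2}$.*

*In the third case one may take $n'=n$ if $c_4$ is allowed to depend on $\kappa$.*

**Remark 1.** All three oracle models satisfy (1) and (2), so part c) is an optimality statement within our class. In particular, for every design the maximal risk of $\hat f_n$ over $\Sigma(L)$ is at most $c_4$ times the minimax risk over $\Sigma(L+\eta)$ with that design known.

The theorem identifies the designs for which the classical rate holds. The answer is a lower bound on $\mu$ of the kind used by Devroye (1978) for uniform consistency.

**Corollary 1** *Fix $\Delta,\sigma>0$, $\nu^\pm=N(\pm\Delta/2,\sigma^2)$ and $f\in\Sigma(L)$. The following are equivalent.*

1. *For some $\eta>0$, $\mathcal M_\infty(\mu,f,n,\nu)=O\big((\log n/n)^{\gamma/(\gamma+d)}\big)$.*
2. *On some neighbourhood of the graph of $f$, the measure $\mu$ dominates a positive multiple of Lebesgue measure.*

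In the following examples $\|f\|_\infty\le1/2$ and $t\to\infty$, and constants may depend on the design.

**Example 1.** Let $\mu$ dominate a positive multiple of Lebesgue measure on $[0,1]^d\times[-1,1]$. Then $a_Q\ge c2^{-j(\gamma+d)}$. Hence $\Psi_q=O(t^{-\gamma/(\gamma+d)})$ for $q<\infty$ and $\Psi_\infty=O((\log t/t)^{\gamma/(\gamma+d)})$, whatever the rest of $\mu$ is.

Even here least squares can be inconsistent. Let $f=0$, and let $Y\in\{0,1\}$ have the known means $3/4$ above and $1/4$ below the surface. Spread mass $0.1$ uniformly over the box and mass $0.9$ uniformly over $[0,1]^d\times\{1/2\}$. Least squares over $\Sigma(1)$ minimizes the fraction of misclassified labels. Tiny perturbations of the constant $1/2$ fit all labels on the hyperplane, so they achieve a fraction at most $0.1+o(1)$. Every $g$ with $\|g\|_\infty<1/2$ has a fraction at least $0.225-o(1)$.

**Example 2.** Let $\mu$ have density proportional to $\|u\|^\tau$ on $[0,1]^d\times[-1,1]$, where $\tau>0$. The cube with lower corner $k2^{-j}$ has $a_Q\asymp2^{-j(\gamma+d+\tau)}(1+\|k\|)^\tau$. Since $\sum_{k\in\mathbb N_0^d}\exp(-c(1+\|k\|)^\tau)<\infty$, we obtain

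$$
\Psi_\infty\asymp t^{-\gamma/(\gamma+d+\tau)}.
$$

There is no logarithm in this rate.

**Example 3.** Let $d=1$. Let $V$ be uniform on $[-1,1]$ and independent of $U$, and let the binary digits of $U$ be independent and equal to $1$ with probability $\vartheta\in(0,1/2)$. This design is singular and has full support. Here

$$
\Psi_\infty\asymp\Big(\frac{\log\log t}{t}\Big)^{\gamma/(\gamma+\log_2(1/\vartheta))},\qquad\Psi_q\asymp t^{-\xi/q},
$$

where $\xi>0$ solves $\vartheta^{-\xi}+(1-\vartheta)^{-\xi}=2^{1+\gamma(q-\xi)}$.

To see this, note that $a_{Q_j(u)}\asymp A_j(u):=2^{-j\gamma}\mathbf P\{U\in Q_j(u)\}$. Put $x=t(2^{-\gamma}\vartheta)^j$ and $\beta=(1-\vartheta)/\vartheta$. The sum in $\Psi_\infty$ lies between two sums of the form $\sum_k\binom jk\exp(-cx\beta^k)$. The term $k=1$ is at least $1$ if $x$ is below a small multiple of $\log j$. Since $\beta^k\ge c(k+1)$, the whole sum is at most $2e^{-cx}$ if $x$ exceeds a large multiple of $\log(j+1)$. So the critical level has $x\asymp\log j\asymp\log\log t$.

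For finite $q$, the sequence $2^{-j\gamma q}A_j^{-\xi}$ is a martingale under Lebesgue measure. Stop it at the first level $j^*$ with $tA_{j^*}\le1$, which is a bounded stopping time. Then $A_{j^*}\asymp1/t$, and the integrand in $\Psi_q^q$ is of order $2^{-j^*\gamma q}$. Optional stopping gives $\Psi_q^q\asymp t^{-\xi}$.

In Examples 2 and 3 these orders are uniform in $f$. With $t=\kappa n$ they are therefore the minimax rates over $\{f\in\Sigma(L):\|f\|_\infty\le1/2\}$.

We now turn to unknown smoothness.

**Theorem 2** *Assume (1), (2) and $\|f\|_\infty\le1$.*

**a)** *If $f$ is continuous and the support of $\mu$ contains a neighbourhood of its graph, then*

$$
\sup_u|\tilde f_n(u)-f(u)|\to0\quad a.s.
$$

**b)** *Let $f\in\Sigma(L)$, let $\mu$ be arbitrary, and let $1\le q\le\infty$ and $n\ge2$. With probability at least $1-2n^{-r-2}$,*

$$
\|\tilde f_n-f\|_q\le c_6\,\Psi_q(\mu,f,c_5\kappa n/\log n).
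$$

*In particular, this holds almost surely for all large $n$. With a larger constant, the same bound holds for $\mathbf E\|\tilde f_n-f\|_q$.*

**Theorem 3** *Let $\mu$ be the design of Example 2, $\nu^\pm=N(\pm1/2,1)$ and $\beta=\gamma/(\gamma+d+\tau)$. Suppose that estimates $f_n$ satisfy $\mathcal E_\infty(f_n,0)=O(n^{-\beta-\delta})$ under the surface $0$, for some $\delta>0$. Then*

$$
\liminf_{n\to\infty}\ (n/\log n)^\beta\sup_{g\in\Sigma(1/2)}\mathcal E_\infty(f_n,g)>0.
$$

**Remark 2.** The exponent $\beta$ increases with $\gamma$. Hence no estimate satisfies the expectation bound of Theorem 2 b) for all designs and two values of $\gamma$ with $\log n$ replaced by $o(\log n)$.

## 4 Proofs

Call a set $W$ *misleading* if $k(W)\ge1$ and

$$
\hat m(W)\notin\big[\inf_Wm-\Delta/16,\ \sup_Wm+\Delta/16\big].
$$

**Lemma 1** *Under (2), every fixed Borel set $W$ satisfies*

$$
\mathbf P\{W\text{ is misleading}\,|\,X_1,\dots,X_n\}\le e^{-k(W)/8},\qquad\mathbf Ee^{-k(W)/8}\le2e^{-n\mu(W)/(16B)}.
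$$

**Proof.** By von Bahr and Esseen (1965), independent centred variables satisfy $\mathbf E|\sum\xi_i|^s\le2\sum\mathbf E|\xi_i|^s$. Given the design, a block mean therefore deviates from its expectation by more than $\Delta/16$ with probability at most

$$
2\cdot16^s(\sigma/\Delta)^sB^{1-s}\le1/4.
$$

If $W$ is misleading, at least half of its blocks deviate in this way. Hoeffding's inequality gives the first bound.

For the second bound, use $k(W)\ge N(W)/B-1$ and

$$
\mathbf Ee^{-N(W)/(8B)}=\big(1-\mu(W)(1-e^{-1/(8B)})\big)^n\le e^{-n\mu(W)/(16B)}.\qquad\square
$$

Put $b(Q)=\min_{P\in\Pi}\|P-f\|_Q$. Call $(Q,\epsilon)$ *regular* if $b(Q)\le\epsilon/2$, the side of $Q$ is at most $\rho$, and $\sup_Qf-\inf_Qf+20\epsilon\le\rho$. For $f\in\Sigma(L)$ and $Q\in\mathcal Q_j$, Taylor's formula gives $b(Q)\le d^rL2^{-j\gamma}=\epsilon_j/4$. Together with (4), this shows that

$$
(Q,\epsilon)\text{ is regular if }f\in\Sigma(L),\ Q\in\mathcal Q_j,\ j\ge j_0\text{ and }\epsilon_j/2\le\epsilon\le\epsilon_j.\tag{6}
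$$

**Lemma 2** *Assume (1).*

**a)** *If $T(Q,P,\epsilon)>0$ and no window of this triple is misleading, then $\|P-f\|_Q\le18\epsilon+3b(Q)$.*

**b)** *If $(Q,\epsilon)$ is regular, there is a nonrandom $P^*\in\mathcal N(Q,\epsilon)$ with $\|P^*-f\|_Q\le\epsilon$. Its windows satisfy*

$$
W_R^\pm\supseteq\{(u,v):u\in R,\ 2\epsilon<\pm(v-f(u))<8\epsilon\}.\tag{7}
$$

*If none of them is misleading, then $T(Q,P^*,\epsilon)=\min_{R,\pm}k(W_R^\pm)$.*

**Proof.** Let $P_0\in\Pi$ attain $b(Q)$.

a) If the assertion fails, then $\|P-P_0\|_Q>18\epsilon+2b(Q)$. By (3) there is $R\in\mathcal R(Q)$ on which $|P-P_0|>9\epsilon+b(Q)$, and hence $|P-f|>9\epsilon$. By continuity, $P-f$ has constant sign on $R$. So $W_R^+$ and $W_R^-$ lie on the same side of the surface. Their union has diameter at most $\rho$, and (1) yields

$$
|\hat m(W_R^+)-\hat m(W_R^-)|\le\Delta/8+2\cdot\Delta/16<\Delta/2.
$$

This contradicts $T(Q,P,\epsilon)>0$.

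b) Choose $P^*$ within $\epsilon/2$ of $P_0$. Then $\|P^*-f\|_Q\le\epsilon$, which implies (7). It also implies that $W_R^+$ and $W_R^-$ lie on opposite sides and that their union has diameter at most $\rho$.

If some window contains no block, both sides of the asserted equality are zero. Otherwise, by (1), each $\hat m(W_R^\pm)$ is within $3\Delta/16$ of every value of $m$ on $W_R^\pm$. The two estimates then differ by at least $\Delta-3\Delta/8>\Delta/2$, so the triple passes. $\square$

**Lemma 3** *Assume (1), (2) and $f\in\Sigma(L)$, and put $t=n/(32B)$. There are events $F_Q$, indexed by the cubes of level at least $j_0$, such that $\mathbf P(F_Q)\le ce^{-2ta_Q}$ and, for all $u$,*

$$
|\hat f_n(u)-f(u)|\le c\sup_{j\ge j_0}\epsilon_j\,1_{F_{Q_j(u)}}.\tag{8}
$$

**Proof.** Let $Q\in\mathcal Q_j$. If $j=j_0$, let $\mathcal C_Q$ be the set of candidates in (5). If $j>j_0$, let

$$
\mathcal C_Q=\{P\in\mathcal N(Q,\epsilon_j):\|P-f\|_Q\le39\epsilon_{j-1}\}.
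$$

In both cases $\mathcal C_Q$ is nonrandom and has at most $c$ elements. By (6), it contains the polynomial $P^*$ of Lemma 2 b) for $(Q,\epsilon_j)$.

Let $k^*$ be the minimum of $k(W)$ over the windows of $(Q,P^*,\epsilon_j)$. Let $F_Q$ be the event that $k^*=0$, or that some triple $(Q,P,\epsilon_j)$ with $P\in\mathcal C_Q$ has a misleading window $W$ with $k(W)\ge k^*$. By Lemma 1,

$$
\mathbf P\{F_Q|X_1,\dots,X_n\}\le ce^{-k^*/8}.
$$

By (7), each window of $P^*$ has mass at least $a_Q$. Bound $e^{-k^*/8}$ by the sum of $e^{-k(W)/8}$ over these windows. The second part of Lemma 1 then gives $\mathbf P(F_Q)\le ce^{-2ta_Q}$.

Suppose that $F_Q$ does not occur. If $j>j_0$, suppose also that the parent $Q'$ satisfies $\|\hat P_{Q'}-f\|_{Q'}\le19\epsilon_{j-1}$. Then the candidates in (5) include $P^*$ and belong to $\mathcal C_Q$. By Lemma 2 b), the score of $\hat P_Q$ is at least $k^*\ge1$. All its windows thus have $k(W)\ge k^*$, so none is misleading. Lemma 2 a) gives $\|\hat P_Q-f\|_Q\le19\epsilon_j$.

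Now fix $u$ and apply this step inductively. If no $F_{Q_j(u)}$ occurs, then $\hat f_n(u)=f(u)$. Otherwise let $j$ be the first level at which one occurs. For $j>j_0$, (5) gives

$$
|\hat f_n(u)-f(u)|\le19\epsilon_{j-1}+20\sum_{i\ge j-1}\epsilon_i\le c\epsilon_j.
$$

For $j=j_0$, the error is at most $2L+\epsilon_{j_0}+20\sum_{i\ge j_0}\epsilon_i\le c\epsilon_{j_0}$. $\square$

We turn to the lower bound. In the next two lemmas, all cubes have level at least $j_0$. Put $A=2^{j_0}$. For $Q\in\mathcal Q_j$, write $\epsilon_Q=\epsilon_j$, let $u_Q$ be the centre of $Q$, and let $Q^*$ be the open cube with centre $u_Q$ and side $A2^{-j}$. Two distinct cubes are *neighbours* if their enlargements intersect. A finite family is *separated* if no two of its members are neighbours.

**Lemma 4** *Let $1\le q<\infty$, and let numbers $p_Q\in[0,1]$ be given. Then*

$$
\sup_{\mathcal G\text{ separated}}\ \sum_{Q\in\mathcal G}|Q|\,\epsilon_Q^q\,p_Q\ \ge\ c\int\sup_{Q\ni u}\epsilon_Q^q\,p_Q^2\,du.
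$$

**Proof.** By monotone convergence we may restrict attention to finitely many levels. Give $Q$ the weight $w_Q=\epsilon_Q^qp_Q^2$. Call $Q$ *dominant* if no neighbour of strictly smaller level has larger weight.

Starting from any cube, pass to a neighbour of smaller level and larger weight for as long as possible. The chain ends at a dominant cube, of level $i$ say. The distances between successive centres sum to at most $2A2^{-i}$. The initial cube is therefore contained in the concentric $(4A+1)$-fold enlargement of the final one. Hence

$$
\int\sup_{Q\ni u}w_Q\,du\le(4A+1)^d\sum_{Q\text{ dominant}}|Q|\,w_Q.\tag{9}
$$

Let $Q$ be dominant, of level $j$. At each level $i\le j$ it has at most $(2A+1)^d$ neighbours $Q'$. Each of them satisfies $p_{Q'}\le2^{-(j-i)\gamma q/2}$. This is trivial for $i=j$ and follows from $w_{Q'}\le w_Q$ for $i<j$. The sum of all these $p_{Q'}$ is thus at most

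$$
K=(2A+1)^d/(1-2^{-\gamma q/2}).
$$

Mark the cubes independently, marking $Q$ with probability $p_Q/(2K)$. Let $\mathcal G$ consist of the marked cubes that have no marked neighbour of the same or smaller level. This family is separated. A dominant cube $Q$ belongs to it with probability at least $p_Q/(4K)$. Consequently

$$
\mathbf E\sum_{Q\in\mathcal G}|Q|\,\epsilon_Q^q\,p_Q\ge\frac1{4K}\sum_{Q\text{ dominant}}|Q|\,w_Q,
$$

and the assertion follows from (9). $\square$

**Lemma 5** *Let $\lambda>0$, $t=\lambda(1-H(\nu)^2)n$ and $p_Q=e^{-ta_Q/2}$. Let $\mathcal G$ be separated. With constants that also depend on $\lambda$,*

$$
\mathcal M_q(\mu,f,n,\nu)^q\ge c\sum_{Q\in\mathcal G}|Q|\,\epsilon_Q^q\,p_Q\qquad(q<\infty).\tag{10}
$$

*If $\mathcal G\subseteq\mathcal Q_j$, then*

$$
\mathcal M_\infty(\mu,f,n,\nu)\ge c\,\epsilon_j\min\Big\{1,\sum_{Q\in\mathcal G}p_Q\Big\}.\tag{11}
$$

**Proof.** Over each $Q\in\mathcal G$ we move the surface into the lightest slab and place a small bump there.

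Fix $l\ge1$ with $2^{ld}\ge4/\lambda$, and set $\theta=2^{-(j_0+l_0+l)\gamma}<1$. For $Q\in\mathcal G$ of level $j$, choose $R\in\mathcal R(Q)$ and a sign $e_Q$ attaining the minimum in $a_Q$. Among the $2^{ld}$ cubes of level $j+l_0+l$ inside $R$, choose one, $R'$, over which this slab has mass at most $2^{-ld}a_Q$. Define

$$
\zeta_Q(u)=3e_Q\epsilon_j\,\psi\big(2^{j-j_0}(u-u_Q)\big),\qquad\varphi_Q(u)=\theta\epsilon_j\,\psi\big(2^{j+l_0+l}(u-u_{R'})\big).
$$

The function $\zeta_Q$ is supported in $Q^*$ and equals $3e_Q\epsilon_j$ on $Q$. The function $\varphi_Q$ is supported in $R'$. Since $\|\psi(\cdot/h)\|_{(\gamma)}\le\Lambda h^{-\gamma}$ for $h\le1$, their Hölder norms are at most $3\Lambda\epsilon_{j_0}$ and $\Lambda\epsilon_{j_0}$.

The norm of a sum of functions with disjoint supports is at most twice the largest of their norms. By (4), for every $\omega\in\{-1,1\}^{\mathcal G}$,

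$$
g_\omega=f+\sum_{Q\in\mathcal G}(\zeta_Q+\omega_Q\varphi_Q)\ \in\ f+\Sigma(\eta).
$$

The sign $\omega_Q$ affects the conditional law of $Y$ only on

$$
S_Q=\{(u,v):u\in R',\ -\varphi_Q(u)<v-f(u)-3e_Q\epsilon_j\le\varphi_Q(u)\}.
$$

On this set the law is $\nu^-$ if $\omega_Q=1$ and $\nu^+$ if $\omega_Q=-1$. The sets $S_Q$ are disjoint. Since $\theta<1$, each lies in the chosen slab, and so $\mu(S_Q)\le2^{-ld}a_Q$.

Put $z=H(\nu)^2$, $N_Q=N(S_Q)$ and $x_Q=(1-z)\mu(S_Q)\le1/2$. With the convention $0^0=1$,

$$
\mathbf Ez^{N_Q}=(1-x_Q)^n\ge e^{-2nx_Q}\ge p_Q.\tag{12}
$$

Let $\omega$ be uniformly distributed. Given the design, the pairs consisting of $\omega_Q$ and the responses observed in $S_Q$ are independent, and the other responses are independent of them. Le Cam's inequality states that $\int\min\{dP_1,dP_2\}\ge\frac12(\int\sqrt{dP_1dP_2})^2$ for probability measures $P_1,P_2$ (Tsybakov (2009), Lemma 2.3). Given the design, any guess of $\omega_Q$ is therefore wrong with probability at least $z^{N_Q}/4$. The posterior of $\omega$ is a product measure, so any guess of the whole vector is right with conditional probability at most $\prod_Q(1-z^{N_Q}/4)$.

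Given an estimate $f_n$, guess $\omega_Q$ by choosing whichever of $f+3e_Q\epsilon_Q\pm\varphi_Q$ is closer to $f_n$ in $L_q(Q)$. A wrong guess implies $\|f_n-g_\omega\|_{L_q(Q)}\ge\|\varphi_Q\|_q$. For finite $q$ we have $\|\varphi_Q\|_q^q\ge c|Q|\epsilon_Q^q$. Summing over $Q$ and using (12) proves (10).

For (11), put $Z=\sum_{Q\in\mathcal G}z^{N_Q}$. At least one guess is wrong with probability at least

$$
\mathbf E(1-e^{-Z/4})\ge\tfrac15\mathbf E\min\{Z,1\}.
$$

For $Q\ne Q'$ we have

$$
\mathbf Ez^{N_Q+N_{Q'}}=(1-x_Q-x_{Q'})^n\le\mathbf Ez^{N_Q}\cdot\mathbf Ez^{N_{Q'}}.
$$

Hence $\mathbf EZ^2\le\mathbf EZ+(\mathbf EZ)^2$. By the Cauchy–Schwarz inequality,

$$
(\mathbf EZ)^2\le\mathbf E\min\{Z,1\}\cdot\mathbf E\{Z\max\{Z,1\}\}\le\mathbf E\min\{Z,1\}\cdot\big(2\mathbf EZ+(\mathbf EZ)^2\big).
$$

Thus $\mathbf E\min\{Z,1\}\ge\frac13\min\{1,\mathbf EZ\}$. Together with (12) and $\|\varphi_Q\|_\infty=\theta\epsilon_j$, this proves (11). $\square$

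**Proof of Theorem 1.** a) Let $(y_j)$ be a positive geometric sequence with ratio $\chi<1$. Let $p_j\in[0,1]$ and $w=\sup_jy_jp_j$. Splitting the sum according to whether $y_j\le w$, we get

$$
\sum_jy_jp_j^2\le\sum_j\min\{y_j,w^2/y_j\}\le\frac{2w}{1-\chi}.\tag{13}
$$

Let $t=n/(32B)$. For $q<\infty$, Lemma 3 and (13) give

$$
\mathbf E|\hat f_n(u)-f(u)|^q\le c\sum_{j\ge j_0}\epsilon_j^qe^{-2ta_{Q_j(u)}}\le c\sup_{j\ge j_0}\epsilon_j^qe^{-ta_{Q_j(u)}},
$$

and we integrate over $u$. For $q=\infty$, put $p_j=\min\{1,\sum_{Q\in\mathcal Q_j}e^{-ta_Q}\}$. The probability that some $F_Q$ of level $j$ occurs is at most $cp_j^2$. By (8) and (13),

$$
\mathbf E\|\hat f_n-f\|_\infty\le c\sum_{j\ge j_0}\epsilon_jp_j^2\le c\,\Psi_\infty(\mu,f,t).
$$

Finally, $t\ge c_1\kappa n$ and $\Psi_q$ is nonincreasing in $t$.

b) Let $t$ and $p_Q$ be as in Lemma 5. For $q<\infty$, combine (10) with Lemma 4 and note that $p_Q^2=e^{-ta_Q}$.

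For $q=\infty$, fix $j\ge j_0$ and sort the cubes of $\mathcal Q_j$ by the residues modulo $A$ of their integer coordinates. This gives $A^d$ separated families. One of them satisfies

$$
\sum_{Q\in\mathcal G}p_Q\ge A^{-d}\sum_{Q\in\mathcal Q_j}e^{-ta_Q}.
$$

Apply (11) and take the supremum over $j$.

c) In the three cases, $H(\nu)$ equals $1-\kappa$, $\exp(-\Delta^2/(8\sigma^2))$ and $0$, respectively. In each case $(1-H(\nu)^2)n'\le2\kappa n$. The assertion follows from a) and b) with $\lambda=c_1/2$. For the last statement take $\lambda=c_1\kappa$. $\square$

In the first of these models, the conditional $L_s$ norm of the noise is at most $\Delta\kappa^{1/s-1}=\sigma$ if $\kappa<1$, and it is zero if $\kappa=1$. This justifies Remark 1.

**Proof of Corollary 1.** In this proof, constants may depend on $\mu$ and $\nu$. Assume the second statement and take $\eta$ small. The slabs of every $g\in f+\Sigma(\eta)$ lie within vertical distance $2\eta$ of the graph of $f$. Theorem 1 a), with $L+\eta$ in place of $L$, then gives the first statement as in Example 1.

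Conversely, assume the first statement. Apply Theorem 1 b) to $f+y$, $|y|\le\eta/2$, with $L+\eta$ and $\eta/2$ in place of $L$ and $\eta$. Uniformly in $y$ we obtain

$$
\Psi_\infty(\mu,f+y,n)\le c(\log n/n)^{\gamma/(\gamma+d)}.
$$

Take $n=\lceil Kj2^{j(\gamma+d)}\rceil$ with a large constant $K$. For all large $j$ the right-hand side is less than $\epsilon_j$. The masses $a_Q$ belonging to $f+y$ therefore satisfy $\sum_{Q\in\mathcal Q_j}e^{-na_Q}<1$. So all but at most $2^{jd/2}$ of the $2^{jd}$ cubes have $na_Q\ge(jd\log2)/2$. For each such cube, the mass of

$$
\{(u,v):u\in Q,\ 2\epsilon_j<v-f(u)-y<4\epsilon_j\}\tag{14}
$$

is at least $c$ times its volume.

Let $E=\{(u,v):u\in Q_0,\ y_1<v-f(u)<y_2\}$, where $Q_0$ is dyadic and $-\eta/2<y_1<y_2<\eta/2$. The nonexceptional sets (14) with $y\in2\epsilon_j\mathbb Z$ that lie in $E$ are disjoint, and their total volume tends to $|E|$ as $j\to\infty$. Hence $\mu(E)\ge c|E|$. This inequality extends to the relatively open subsets of $\{|v-f(u)|<\eta/2\}$ and, by outer regularity, to its Borel subsets. $\square$

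**Proof of Theorem 2.** Put $t=n/(2Bk_n)$, so that $c_5\kappa n/\log n\le t\le n$. Let $G_n$ be the event that both of the following hold:

- no $W\in\mathcal W_n$ with $k(W)\ge k_n$ is misleading;
- every $W\in\mathcal W_n$ with $\mu(W)\ge1/t$ has $k(W)\ge k_n$.

Lemma 1 and Chernoff's bound $\mathbf P\{N(W)<n\mu(W)/2\}\le e^{-n\mu(W)/8}$ give $\mathbf P(G_n)\ge1-2n^{-r-2}$. We work on $G_n$ and fix $u$.

By Lemma 2 a), the distance from $f(u)$ to $I_{Q_i(u)}(u)$ is at most $3b(Q_i(u))$. This bound is nonincreasing in $i$. The projection $y'$ of a number $y$ onto a closed interval $I$ lies between $y$ and every point of $I$. Therefore

$$
|y'-f(u)|\le\max\{|y-f(u)|,\ \operatorname{dist}(f(u),I)\}.\tag{15}
$$

Let $j\le J$, and let $\epsilon\in[n^{-r-1},1]$ be a power of $2$. Suppose that $(Q_j(u),\epsilon)$ is regular and that the sets on the right of (7) have mass at least $1/t$. Then $\|P^*\|_{Q_j(u)}\le2$, and $P^*$ has score at least $k_n$ by Lemma 2 b). So $I_{Q_j(u)}(u)$ has length at most $36\epsilon$. After the projection at level $j$, the error is at most $36\epsilon+3b(Q_j(u))\le38\epsilon$. By (15), later projections preserve this bound:

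$$
|\tilde f_n(u)-f(u)|\le38\epsilon.\tag{16}
$$

a) Fix a sufficiently small power of two $\epsilon$. By uniform continuity, there is a level at which all pairs $(Q,\epsilon)$ are regular. The finitely many corresponding sets in (7) have positive mass. For all large $n$, (16) therefore holds on $G_n$ for every $u$. The Borel–Cantelli lemma gives the assertion.

b) Let $j$ be the first level, starting from $j_0$, for which $j>J$ or $ta_{Q_j(u)}<1$. If $j=j_0$, the error at $u$ is at most $2\le c\epsilon_{j_0}$. Otherwise choose a power of two $\epsilon\in[\epsilon_{j-1}/2,\epsilon_{j-1}]$. It lies in $[n^{-r-1},1]$, because $L\ge1$, $\gamma\le r+1$ and $j_0\le j-1\le J$. By (6), the pair $(Q_{j-1}(u),\epsilon)$ is regular, and the sets in (7) contain the slabs defining $a_{Q_{j-1}(u)}$. So (16) applies.

In either case the error at $u$ is at most $c\epsilon_j$. Moreover, either $e^{-ta_{Q_j(u)}}>e^{-1}$ or $\epsilon_j\le cn^{-\gamma}$. Consequently

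$$
\|\tilde f_n-f\|_q\le c\,\Psi_q(\mu,f,t)+cn^{-\gamma}.
$$

It remains to absorb the last term. Let $i\ge j_0$ be minimal with $2^i\ge2n$. Since $\sum_{Q\in\mathcal Q_i}a_Q\le1$, at least half of these cubes have $a_Q\le1/n\le1/t$. Thus

$$
\Psi_q(\mu,f,t)\ge\epsilon_i/(2e)\ge cn^{-\gamma}.
$$

This proves the bound on $G_n$. Outside $G_n$ the error is at most $2$. Its contribution to the expectation is at most $4n^{-r-2}$, which is absorbed in the same way. $\square$

**Proof of Theorem 3.** We use the two-point argument of Lepski (1990). For $\delta'>0$, put

$$
h=(\delta'\log n/n)^{1/(\gamma+d+\tau)},\qquad g(u)=h^\gamma\psi(u/h)/(2\Lambda).
$$

For large $n$ we have $g\in\Sigma(1/2)$. The region between $0$ and $g$ has mass $a\le c\delta'\log n/n$, where $c$ may depend on $\tau$. Let $\mathbf P_0$ and $\mathbf P_g$ be the laws of the sample under the two surfaces. Then

$$
\int\Big(\frac{d\mathbf P_g}{d\mathbf P_0}\Big)^2d\mathbf P_0=\big(1+(e-1)a\big)^n\le n^{c\delta'}.
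$$

By Markov's inequality, the event $E=\{\|f_n\|_\infty\ge\|g\|_\infty/2\}$ has $\mathbf P_0(E)=O(n^{-\delta})$. Choose $\delta'$ with $c\delta'<\delta$. The Cauchy–Schwarz inequality gives

$$
\mathbf P_g(E)^2\le n^{c\delta'}\mathbf P_0(E)\to0.
$$

Outside $E$ we have $\|f_n-g\|_\infty\ge\|g\|_\infty/2=(\delta'\log n/n)^\beta/(4\Lambda)$, which proves the theorem. $\square$
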